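# A Tight Order Hierarchy for Cascade Correlation with Bounded Weights

Claude

*Autonomous unpublished manuscript*

Hammer, Micheli, and Sperduti (2005) proved that recursive cascade correlation (RecCC) and its contextual extension (CRecCC) are universal approximators in probability when they use multiplicative neurons. We determine what it can cost to lower the order of these neurons. For every $d\ge1$ we construct a two-valued function on a family of labeled trees with fan-out two. One logistic neuron of order $d+1$ computes it at all heights, with fixed weights. Now take a logistic CRecCC network of order $d$ in which the total weight of each neuron and the Lipschitz constant of the read-out are at most $K$. If it has at most $ch/(\log\log K)^2$ neurons, it approximates the function on at most a fraction $1/2+2^{-2^{ch}}$ of the trees of height $h$ in the family, where $c>0$ depends only on $d$. For every sufficiently large constant $K$ this is optimal up to a constant factor, because $O(h)$ standard neurons suffice. States are exact real numbers, and the weights may be chosen anew for each height.

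## 1 Introduction

A recursive cascade is built one neuron at a time. Each neuron may read its own activation at the children of a vertex, but it receives nothing from neurons added later. Hammer et al. (2005) showed that this restriction is compatible with universal approximation in probability. Their construction uses standard neurons for sequences, multiplicative neurons of order 2 for binary trees, and neurons of order 4 for bipositional acyclic graphs with fan-in and fan-out two. They note that applications mostly use standard neurons, and they remove the products by putting a small feedforward network inside each feedback loop. That changes the architecture. Can the order also be lowered within the cascade architecture, at the price of a few more neurons?

The classical limitations of cascades do not answer this question. Giles et al. (1995), Kremer (1996), and Ring (1998) exhibit finite automata that recurrent cascades cannot simulate, and Sperduti (1997) obtains such a limitation for trees. Knorozova and Ronca (2024a) show that the regular languages of tanh cascades with positive recurrent weights are the star-free ones, whereas a second-order neuron can count modulo two. For the positive-weight class, they also show that $N$ neurons are worth at most $3^N$ automaton states on tasks with a neutral letter (Knorozova & Ronca, 2024b). These results require one network to be correct on inputs of unbounded size. They do not bound the size of a network that is designed for one height and may err on some inputs, which is the setting of the approximation theorems.

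First-order and second-order recurrences have also been compared directly. Goudreau, Giles, Chakradhar, and Chen (1994) separate them for a single layer of threshold units. Lizaire, Rizvi-Martel, Dupuis, and Rabusseau (2026) show that a second-order layer cannot be simulated exactly by a deep network of fixed size whose recurrences are linear. A cascade has a nonlinearity in every loop. Moreover, two neurons of order 2 already store a whole tree without loss (Hammer et al., 2005), so an argument that looks for two inputs with equal states cannot work in general.

We prove that for logistic cascades with bounded weights, lowering the order by one can raise the number of neurons from one to $\Theta(h)$ on trees of height $h$. This happens at every order. The lower bound allows contextual connections, and it applies to networks that are only slightly better than guessing. The matching upper bound spends a separate group of neurons on every level of the tree, so on this task the self-connections of the lower-order cascade save at most a constant factor. If weights may have polynomially many bits, the lower bound is still $\Omega(h/\log^2h)$. We know of no earlier size bound of this kind for cascades with nonlinear loops, even for order 2 against order 1.

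Several tools are borrowed. Oscillations of iterated maps are used in network bounds by Koiran and Sontag (1998) and Telgarsky (2016). The product structure of transcripts is standard in communication complexity (Kushilevitz & Nisan, 1997). The spectral estimate in lemma 6 is the one behind two-source extraction and the leftover hash lemma (Chor & Goldreich, 1988; Impagliazzo, Levin, & Luby, 1989). Lemma 4 uses precision doubling by Newton's method, as for power series (Brent & Kung, 1978).

Section 2 defines the networks and the target functions. Section 3 states the hierarchy and proves the lower bound in five steps, and section 4 discusses what remains open. The upper bounds and two auxiliary estimates are proved in the appendix.

## 2 Cascade Models and Target Functions

We fix $d\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The symbol $\log$ refers to base two, and $\sigma(x)=1/(1+e^{-x})$.

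**2.1 Contextual Networks of Order $d$.** Inputs are positional trees with fan-out at most two. Labels $l(v)$ come from a finite alphabet and are coded as unit vectors. The parent of a vertex may occupy either parent position, so the compatible enumeration of Hammer et al. (2005) is allowed. A CRecCC network of order $d$ with $N\ge1$ neurons computes

$$x_i(v)=\sigma\Big(Q_i\big(l(v),\,x_{<i}(v),\,x_{\le i}(ch_1v),\,x_{\le i}(ch_2v),\,x_{<i}(pa_1v),\,x_{<i}(pa_2v)\big)\Big),\tag{2.1}$$

where $Q_i$ is a polynomial of total degree at most $d$. A product may contain the same factor several times. Empty vertices have fixed states in $[0,1]$. Order 1 gives standard neurons, and omitting the parents gives RecCC.

The output is $\mathrm{out}=\Phi(x_1(\mathrm{root}),\dots,x_N(\mathrm{root}))$. For $K\ge16$, the network is *$K$-bounded* if the absolute values of the coefficients of each $Q_i$ sum to at most $K$, and the read-out $\Phi$ is $K$-Lipschitz for the maximum norm. A linear output neuron without recursive connections is a special case. We do not charge for the computation of $\Phi$.

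**2.2 The Target Functions.** Let $T_j$ be the Chebyshev polynomial, so that $T_j(\cos\theta)=\cos j\theta$. Our trees are formulas with three kinds of gates:

- affine gates $\alpha z_1+\beta z_2+\gamma$, with one or two children;
- Chebyshev gates $T_{d+1}(z_1)$;
- threshold gates $\operatorname{sgn}(z_1+\gamma)$.

Given $m\ge1$, put $\lambda=(d+1)^m$, and let $k$ be the least power of two with $2^k\ge\lambda^2$. For $\xi,\zeta\in\{\pm1\}^k$, define

$$\langle\xi\rangle=\frac3{16}+\sum_{j=1}^k2^{-j-4}\xi_j,\qquad F(\xi,\zeta)=\operatorname{sgn}T_\lambda(\langle\xi\rangle+\langle\zeta\rangle).$$

The numbers $\langle\xi\rangle$ are the midpoints of $2^k$ equal parts of $[1/8,1/4]$. Let $\kappa$ be the $L^2$ norm of the operator $\psi\mapsto E_\xi[\psi(\xi)F(\xi,\cdot)]$ under uniform distributions.

**Lemma 1.** *The function $F$ takes only the values $\pm1$, and $\kappa\le C\lambda^{-1/2}$ with $C$ independent of $m$.*

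The proof is in the appendix. A *module* is the following formula for the function

$$b\,F(\xi,\zeta)\cdot b'\,F(\xi',\zeta')$$

of $r=4k+2$ signs. Its first $\log k$ levels compute $\langle\xi\rangle,\langle\zeta\rangle,\langle\xi'\rangle,\langle\zeta'\rangle$ by balanced trees of affine gates. The next level forms the two sums. Then come $m$ levels of Chebyshev gates, which compose to $T_\lambda$, and one level of thresholds. Meanwhile $b$ and $b'$ are carried upward by identity gates.

Six more levels form the products. To multiply two signs $z,z'$, apply an affine gate $\cos\frac{\pi}{d+1}+\eta(z+z')$ with small $\eta>0$, then a Chebyshev gate, then a threshold. This works because $T_{d+1}$ has a strict local minimum at $\cos\frac{\pi}{d+1}$, and the threshold can be chosen so that its argument never vanishes. The module has height $H=m+\log k+8$, and $m$ of its levels contain only vertices with one child.

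Put

$$\Gamma=4d+(d+1)(2d+1)^2,\qquad A=2d^m\Gamma^{H-m}.$$

Since $k=O(m)$, the number $A$ is $d^m$ times a factor bounded by a polynomial in $m$. On the other hand, $\kappa^2=O((d+1)^{-m})$. We can therefore fix $m$ so large that

$$128\,k^2\kappa^2A\le1.\tag{2.2}$$

This inequality is what separates $d$ from $d+1$. From now on $m,k,r,H,A$ are constants.

For a multiple $h$ of $H$, stack modules into a tree with $h/H$ tiers, each input of a module being a leaf or the top of another module. The *level* $\mathrm{lev}(v)$ is the distance from $v$ to the leaves below it, so the root has level $h$. We call $h$ the height. The vertices of level $tH$ are the *junctions of tier $t$*.

An inner vertex is labeled by its position in the module. A leaf is labeled $+1$ or $-1$, and $P$ denotes the uniform distribution on leaf labels. Every junction $v$ has a value $g_v\in\{\pm1\}$. The target is $f_h=g_{\rm root}$.

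## 3 The Order Hierarchy

**Theorem 1.** *Assume $d\ge1$. There are positive constants $c,C,K_0$, depending only on $d$, such that the following holds for every positive multiple $h$ of $H$.*

*(a) A $K_0$-bounded RecCC network with one neuron of order $d+1$, whose weights do not depend on $h$, satisfies $|\mathrm{out}-f_h|\le1/4$ on all inputs.*

*(b) Some $K_0$-bounded RecCC network with at most $Ch$ standard neurons achieves the same accuracy. So does a fully recursive network with at most $C$ standard neurons.*

*(c) Every $K$-bounded CRecCC network of order $d$ with $N\le ch/(\log\log K)^2$ neurons satisfies*

$$P\big(|\mathrm{out}-f_h|\le0.9\big)\le\tfrac12+2^{-2^{ch}}.$$

Parts (a) and (b) are proved in the appendix. For part (c), we let the junctions publish information about their subtrees. In the end this information will determine the output of the network almost exactly while saying almost nothing about $f_h$. The steps are as follows.

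- **I.** Define what may be published without revealing the values $g_v$.
- **II.** Show that a sum of contributions from many subtrees may be published to high precision.
- **III.** Show that once a block of neurons is known roughly, it may be published precisely, because its remaining error is nearly linear.
- **IV.** Show that one new neuron of order $d$ may be published. This is the only step that needs the order to be at most $d$.
- **V.** Combine blocks by doubling, so that the cost of step III is shared among their neurons.

**3.1 Transcripts.** Let $\omega_v$ be the list of random choices in the subtree of $v$. It consists of the leaf labels and any independent auxiliary random numbers drawn there so far.

We also need trees whose lower part is left abstract. A *fresh tree* is a tree of modules whose lowest junctions $w$, counted as tier 0, carry arbitrary independent data $\omega_w$ that determine uniformly distributed values $g_w$. The input tree is fresh. Sections 3.1 to 3.3 apply to every fresh tree with enough tiers.

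**Definition 1.** *A transcript of tier $t$ is a finitely valued random variable $\Pi$ that marks each junction of tier $t$ as hidden or exposed, such that*

1. *given $\Pi$, the data $\omega_w$ of the junctions of tier $t$ are independent;*
2. *given $\Pi$, every hidden junction has a uniform value;*
3. *for every set $V$ of junctions of tier $t$, the probability that all of them are exposed is at most $2^{-|V|}$.*

A quantity is *public* if $\Pi$ determines it, and *private to $v$* if $\Pi$ and $\omega_v$ determine it. A transcript *extends* $\Pi$ if it determines $\Pi$. A constant is a transcript of tier 0, with every junction hidden.

Follow the inputs $b,b'$ downward from a junction $v$ of tier $t+j$. This writes $g_v$ as a product of $2^j$ values from tier $t$ and a sign that depends only on the other junctions of that tier. So $g_v$ is uniform given $\Pi$ unless all these $2^j$ junctions are exposed, and

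$$P(g_v\text{ is not uniform given }\Pi)\le2^{-2^j}.\tag{3.1}$$

Marking $v$ as exposed exactly when those $2^j$ junctions are exposed turns $\Pi$ into a transcript of tier $t+j$.

A *message* of a junction $v$ is a finitely valued function $Z$ of its data. Its *leak* is

$$E\big|E[g_v\mid Z]\big|=\sum_z\big|E[1_{Z=z}\,g_v]\big|.$$

We use the following *marking rule*. Let $P_\pm=P(g_v=\pm1\mid Z)$. With a new random number, mark $v$ as hidden with probability $\min(P_+,P_-)/P_{g_v}$. Given $Z$ and the mark "hidden", $g_v$ is uniform. The probability of the mark "exposed" equals the leak.

**Lemma 2.** *There is a constant $C_1$ with the following property. Assume $\Pi$ is a transcript of tier $t$, $j\ge1$, and $s\ge C_1j$. Assume every junction $v$ of tier $t+s$ has a private message $Z_v$. Assume its leak given $\Pi$ is at most $1/4$ whenever all descendants of $v$ in tier $t+s-j$ have uniform values given $\Pi$. Then $\Pi$ extends to a transcript of tier $t+s$ in which all $Z_v$ are public.*

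**Proof.** Apply the marking rule conditionally on $\Pi$, and append the messages and marks to $\Pi$. Each of them depends on one subtree only, so conditions 1 and 2 hold.

Call $v$ spoiled if one of its $r^j$ descendants in tier $t+s-j$ is not uniform given $\Pi$. Choose $C_1$ so that $r^j2^{-2^{s-j}}\le1/4$. By the argument for equation 3.1, condition 3, and a union bound, all members of a set $V'$ are spoiled with probability at most $4^{-|V'|}$. Given $\Pi$, the unspoiled junctions are exposed independently, each with probability at most $1/4$. Hence all members of $V$ are exposed with probability at most

$$\sum_{V'\subseteq V}4^{-|V'|}\,4^{-|V\setminus V'|}=2^{-|V|}.\qquad\square$$

In the situation where the lemma asks for a small leak, the top $j$ tiers below $v$ form a fresh tree given $\Pi$.

**3.2 Sums.** The next lemma shows that the number of digits of a sum that may be published grows exponentially with the number of tiers spent.

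**Lemma 3.** *Assume $\Pi$ is a transcript of tier $t$, $R\ge4$, and $s\ge C\log\log R$ for a sufficiently large $C$. Assume every junction $v$ of tier $t+s$ has a real vector $Z_v$ that is a sum of finitely valued vectors, each private to one descendant of $v$ in tier $t$. Assume $Z_v$ takes at most $R$ values given $\Pi$. Then $\Pi$ extends to a transcript of tier $t+s$ in which all $Z_v$ are public.*

**Proof.** Consider a fresh tree with $j$ tiers and top value $g$. Let $\beta_j$ be the supremum of $|E[g\prod_w\psi_w(\omega_w)]|$ over all such trees and all complex functions $|\psi_w|\le1$ at the lowest junctions.

The expectation factors over the four parts $b$, $b'$, $F(\xi,\zeta)$, $F(\xi',\zeta')$ of the top module. The first two factors are at most $\beta_{j-1}$ in modulus. Each of the last two has the form $E[\psi(\xi)\psi'(\zeta)F(\xi,\zeta)]$ with $|\psi|,|\psi'|\le1$ and uniform $\xi,\zeta$, so it is at most $\kappa$ in modulus. By equation 2.2, $\beta_j\le\beta_{j-1}^2/2$. Since $\beta_0\le1$, we get $\beta_j\le2^{1-2^j}$.

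Now let $Z$ be a sum of contributions of the lowest junctions. Then $e^{i\theta\cdot Z}$ is a product of the kind just considered. The indicator $1_{Z=z}$ is the limit of the averages of $e^{i\theta\cdot(Z-z)}$ over growing cubes of frequencies $\theta$. Therefore $|E[1_{Z=z}\,g]|\le\beta_j$, and the leak is at most $R\beta_j$. This is at most $1/4$ for $j=\lceil\log(\log R+3)\rceil$. Group the summands of $Z_v$ by the junctions of tier $t+s-j$ and apply lemma 2. $\square$

**3.3 Refining Estimates.** We will apply this step both to the network and to a rescaled neuron, so we state it for general gates.

Fix a transcript of tier $t$ and a number $L\ge2$. An *$L$-smooth system* assigns a value $x_\nu\in[0,1]$ to every *node* $\nu=(v,i)$. The value is computed by a $C^2$ gate $\tau_\nu$ from the predecessors permitted in equation 2.1. Each gate maps the unit cube into $[0,1]$. The moduli of its first partial derivatives sum to at most $L$, and so do those of its second partial derivatives. Gates above level $tH$ are public, and gates in the subtree of a junction of tier $t$ are private to that junction. A $K$-bounded network of order $d$ is such a system with $L=2d^2K^2$.

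Put

$$B=8L,\qquad\Lambda=\log\log B,\qquad\pi(v,i)=\mathrm{lev}(v)+2i.$$

The potential $\pi$ increases by at least one along every connection, including the contextual ones. This gives the *propagation rule*: if each predecessor $\mu$ of $\nu$ is replaced by a number in $[0,1]$ with error at most $B^{\pi(\mu)-p}$, then the gate returns $x_\nu$ with error at most $\frac18B^{\pi(\nu)-p}$.

**Definition 2.** *A transcript of tier $t$ knows neuron $i$ with precision $p$ if, for every $v$ with $\mathrm{lev}(v)\ge tH$, it determines an estimate in $[0,1]$ of $x_i(v)$ with error at most $B^{\pi(v,i)-p}$. It knows the block of neurons $a+1,\dots,a+n$ with margin $M$ if it knows each of them with precision $tH+2(a+n)+M$.*

**Lemma 4.** *There is a constant $C_2$ such that the following holds with $M_0(n)=C_2n\Lambda$. For every $M\ge M_0(n)$ there is an integer*

$$s\le C\log(2n)\,\log M\,(\log M+\Lambda),$$

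*depending only on $d,n,M,B$, with this property. Assume a transcript of tier $t$ knows the block $a+1,\dots,a+n$ with margin $M_0(n)$. Assume it knows neurons $1,\dots,a$ with precision $p=(t+s)H+2(a+n)+M$. Then it extends to a transcript of tier $t+s$ that knows the block with precision $p$.*

**Proof.** We show how to raise a margin $M\ge M_0(n)$ to any $M'\in[M,3M/2]$ within $s\le C\log(2n)(\log M+\Lambda)$ tiers. Logarithmically many such steps give the lemma, and none of them needs the earlier neurons with precision above the final $p$. The constant in this bound will not depend on $C_2$. We may therefore take $C_2$ so large that $n\le M$ and $sH\le M/4$.

Put $t'=t+s$, $p_0=tH+2(a+n)+M$, and $p_1=t'H+2(a+n)+M'$. Every node $\nu$ of the block at a level at most $t'H$ then satisfies

$$2(\pi(\nu)-p_0)\le\pi(\nu)-p_1.\tag{3.2}$$

*Linearization.* For neurons up to $a+n$, let $z_\nu$ be the public estimate at levels at least $tH$, and let $z_\nu=\tau_\nu(z)$ at lower levels. The latter numbers are private to the junctions of tier $t$. By the propagation rule, $|z_\nu-x_\nu|$ is at most $B^{\pi(\nu)-p_1}$ for the earlier neurons and at most $B^{\pi(\nu)-p_0}$ for the block.

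Let $q=\lceil32nB^{p_1-tH-2a}\rceil$, and let $[\cdot]$ denote rounding toward zero to a multiple of $1/q$. For the nodes of the block at levels up to $t'H$, define corrections

$$e_\nu=[\tau_\nu(z)-z_\nu]+\sum_\mu[\partial_\mu\tau_\nu(z)]\,e_\mu,\tag{3.3}$$

where $\mu$ runs over the at most $4n$ predecessors in the block. At higher levels, define $z_\nu+e_\nu$ by applying $\tau_\nu$ to $z+e$ clipped to $[0,1]$. For the earlier neurons, $e=0$.

We claim that $|z_\nu+e_\nu-x_\nu|\le\varepsilon_\nu:=B^{\pi(\nu)-p_1}$, and use induction on $\pi$. Above level $t'H$ this is the propagation rule. Otherwise compare equation 3.3 with the Taylor expansion of $x_\nu=\tau_\nu(x)$ at $z$ in the variables of the block. The difference consists of five terms, each at most $\varepsilon_\nu/8$:

1. The errors inherited from predecessors in the block contribute at most $L\varepsilon_\nu/B$.
2. So do the errors of the earlier neurons.
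3. The quadratic remainder is at most $LB^{2(\pi(\nu)-1-p_0)}$, and equation 3.2 applies.
4. Rounding the derivatives contributes at most $4nq^{-1}B^{\pi(\nu)-p_0}$, and $p_0\ge tH+2a$.
5. The constant term is zero below level $tH$. Elsewhere its rounding error is at most $1/q$, and $\pi(\nu)\ge tH+2a$.

This proves the claim. It remains to make $e$ public at all levels from $t'H$ upward.

*Elimination of subtrees.* Write $e(v)\in\mathbb R^n$ for the corrections at $v$. For $tH\le\mathrm{lev}(v)\le t'H$, solving equation 3.3 in the subtree of $v$ gives

$$e(v)=c_v+J_v\,e(\text{parent of }v),$$

with $J_v$ strictly lower triangular. At the root the second term is absent. If $(c_v,J_v)$ is public for all junctions of tier $t'$, the required corrections can be computed publicly in order of increasing $\pi$.

Above level $tH$, equation 3.3 reads

$$e(v)=\gamma_v+D_ve(v)+\sum_uX_ue(u)+U_v\,e(\text{parent of }v),$$

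where $u$ runs over the children of $v$. All coefficients are public. The $X_u$ are lower triangular, and $D_v,U_v$ are strictly lower triangular. Hence

$$J_v=G_vU_v,\qquad c_v=G_v\Big(\gamma_v+\sum_uX_uc_u\Big),\qquad G_v=\sum_{i<n}\Big(D_v+\sum_uX_uJ_u\Big)^i.\tag{3.4}$$

Suppose the first $i-1$ subdiagonals of $J_w$ are public for all junctions $w$ of some tier. For $i=1$ and tier $t$, this is vacuous. Let $\Delta_w$ be the rest of $J_w$, which is private to $w$. By equation 3.4, every higher $J_v$ is a sum of products of the $\Delta_w$ and public lower triangular matrices. A product with two factors $\Delta$ vanishes on the first $2i-1$ subdiagonals. So these subdiagonals of $J_v$ form a sum of private terms, and lemma 3 publishes them at a later tier.

After $\lceil\log n\rceil$ repetitions, the matrices $J$ are public at some tier, and hence at all levels from there to $t'H$. Then $c_v$ is a sum of private terms, and one more application of lemma 3 publishes it.

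*Cost.* An entry of $J_v$ or $c_v$ is a sum over paths of products of rounded numbers. These paths start at potential at least $tH+2a+2$ and end at potential at most $t'H+2(a+n)$. So each product has at most $\ell=sH+2n\le3M$ factors. The entry is therefore a multiple of $q^{-\ell}$ with modulus at most $B^\ell$.

Since $\log q\le CM\log B$, every message takes at most $R=B^{CM^4}$ values. Each of the $\lceil\log n\rceil+1$ applications of lemma 3 thus needs $C(\log M+\Lambda)$ tiers, and we let $s$ be their total. $\square$

**3.4 A Single Neuron.** In this section, a fresh tree carries one neuron

$$y_v=\sigma\big(Q_v(y_{ch_1v},y_{ch_2v})\big).$$

The $Q_v$ are fixed polynomials of degree at most $d$, with one variable if $v$ has one child. At the lowest junctions, $y_w\in[0,1]$ is any finitely valued function of $\omega_w$. Given intervals that contain the states of the children, their image under $\sigma\circ Q_v$ is an interval that contains $y_v$. We call this *interval arithmetic*.

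*3.4.1 Locating the State.* All random intervals below are closed and have finitely many possible values. Such an interval $I$ has *load* at most $\varepsilon$ if $P(\theta\in I)\le\varepsilon$ for all but finitely many $\theta$.

**Lemma 5.** *Assume $I$ and $I'$ are independent and have load at most $\varepsilon$. Assume $Q$ has degree at most $d$. If $Q$ has one variable, then $Q(I)$ has load at most $d\varepsilon$. If it has two, then $Q(I\times I')$ has load at most $\Gamma\varepsilon$.*

The proof is in the appendix. Thus a neuron of order $d$ raises the load by about $d^m$ per module. The next lemma shows that the module can afford to reveal more than enough to compensate.

**Lemma 6.** *Every junction $v$ can be given a message, called its record, that contains the records below $v$ and determines an interval $I_v\ni y_v$, such that the following holds.*

1. *The records of each tier form a transcript.*
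2. *Given the records of tier $t$, every interval of tier $t+j$ has load at most $2^{-j}$. It lies inside the interval obtained from those of tier $t$ by interval arithmetic.*

**Proof.** In tier 0, records are empty, intervals are $[0,1]$, and all junctions are hidden. Consider a module with top $v$ whose inputs have records. Carry their intervals by interval arithmetic to level $\log k$ of the module. This level has six vertices, which hold $b,\langle\xi\rangle,\langle\zeta\rangle,b',\langle\xi'\rangle,\langle\zeta'\rangle$.

For each such vertex $u$, take the distribution of $y_u$ given the records below $u$. Its $A$-quantiles cut $I_u$ into fewer than $2A$ pieces, each of which is a single point or has conditional probability at most $1/A$. The vertex reports the piece that contains $y_u$, and we replace $I_u$ by the closure of that piece. This divides the load by $A$.

Continue by interval arithmetic up to $v$. The record of $v$ consists of the input records, the six reports, and the mark that the marking rule assigns to them.

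Disjoint subtrees are independent, also given the records of tier $t$. By lemma 5 and the injectivity of $\sigma$, one module multiplies the largest load by at most $d^m\Gamma^{H-m}/A=1/2$. Reports only shrink intervals. This proves part 2.

For part 1, it suffices to show that every junction is exposed with probability at most $\eta=1/(16k^2)$, since marks within one tier are independent. Assume this for the inputs of the module. Its two halves are independent, so the leak about $g_v$ is the product of their leaks about $bF(\xi,\zeta)$ and $b'F(\xi',\zeta')$.

Consider one half, and condition on its input records. Except with probability $2k\eta$, the junctions that supply $\xi$ and $\zeta$ are all hidden, so $\xi$ and $\zeta$ are uniform. Let $\psi_\alpha(\xi)$ be the probability, given $\xi$, that the vertex holding $\langle\xi\rangle$ reports $\alpha$. Revealing the entire subtrees below $b$ and $\zeta$ can only increase the leak. The conditional leak is therefore at most

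$$\sum_\alpha E_\zeta\big|E_\xi[\psi_\alpha(\xi)F(\xi,\zeta)]\big|\le\kappa\sum_\alpha\|\psi_\alpha\|_2\le\kappa\sqrt{2A}\le\frac1{8k}.$$

Here we used $\sum_\alpha\|\psi_\alpha\|_2^2\le1$ and equation 2.2. So $v$ is exposed with probability at most $(2k\eta+1/(8k))^2=\eta$. $\square$

*3.4.2 Large Weights.* Lemma 6 gains one binary digit of $y_v$ per tier. To gain digits faster we use lemma 4, in coordinates in which the size of the weights no longer appears.

**Lemma 7.** *Assume $K\ge16$ and $0<\delta\le1/2$. There is an integer $j\le C(\log\log(K/\delta))^2$, depending only on $d,K,\delta$, with the following property. If the fresh tree has $j$ tiers and the absolute coefficients of each $Q_v$ sum to at most $K$, then its top junction $v$ has a message with leak at most $1/4$ that determines $y_v$ within $\delta$.*

**Proof.** Suppose $Q_v$ maps a box onto an interval whose length lies in $(0,1]$. Parametrize the sides of the box, and its image under $\sigma\circ Q_v$, affinely by $[0,1]$. In these coordinates the gate is a composition of two maps. The first is a polynomial of degree at most $d$ that maps the unit square into $[0,1]$, so its derivatives are bounded in terms of $d$. The second is a piece of $\sigma$ of length at most one, rescaled to map $[0,1]$ onto itself. Its first two derivatives are at most $e$ in modulus, because $|\sigma''|\le\sigma'$.

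So the rescaled gate is $L_0$-smooth for a constant $L_0$. Let $B_0$ and $M_*$ be the constants $B$ and $M_0(1)$ that belong to $L_0$, and put $\delta_0=B_0^{-M_*}$.

We take $j=s_1+s_2+s_3+2$ and choose the summands in reverse order. Let $s_3$ be the number of tiers in lemma 4 for $L_0$, $n=1$, and margin $M_*+2H+\log(2/\delta)$. Then $s_3\le C(\log\log(K/\delta))^2$. Put

$$t=s_1+s_2,\qquad H'=(s_3+2)H,\qquad\rho=\big\lceil\ln\big(2(dK)^{H'}/\delta\big)\big\rceil.$$

Form the records of lemma 6 up to tier $t$. Let $O_u$ be the interval at a vertex $u$ that is obtained from the intervals of tier $s_1$ by interval arithmetic alone. Call the records *good* if both of the following hold:

- (i) $|I_w|\le\delta_0|O_w|$ for every junction $w$ of tier $t$;
- (ii) for every vertex $u$ above level $tH$, the interval $\sigma^{-1}(O_u)$ has length at most one or misses $[-\rho,\rho]$.

Given the records of tier $s_1$, the expected length of $I_w$ is at most $2^{-s_2}|O_w|$, by integrating the load over $O_w$. So (i) fails with probability at most $r^{s_3+2}2^{-s_2}/\delta_0$. This is at most $1/16$ for some $s_2\le C(s_3+1)$.

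By lemmas 5 and 6, each $\sigma^{-1}(O_u)$ has load at most $2^{-s_1}\Gamma^{s_2H+H'}$. Choose $2\rho+2$ points at unit spacing that extend beyond both ends of $[-\rho,\rho]$ and avoid the finitely many exceptions to these load bounds. An interval that violates (ii) contains one of the points. So (ii) fails with probability at most

$$2^{H'}(2\rho+2)\,2^{-s_1}\Gamma^{s_2H+H'}.$$

This is at most $1/16$ for some $s_1\le C(s_3+1+\log\rho)$. The resulting $j$ has the stated size.

Now define a one-neuron system in the coordinates $y=\min O_u+|O_u|z$. Above level $tH$, use the rescaled gate if $\sigma^{-1}(O_u)$ has length in $(0,1]$, and the constant 0 otherwise. At a junction $w$ of tier $t$, use the coordinate of $y_w$ as a private constant if $|O_w|>0$ and $|I_w|\le\delta_0|O_w|$, and use 0 otherwise. All lower nodes are 0.

This system is $L_0$-smooth for every outcome of the records. The records of tier $t$ determine its states in that tier within $\delta_0$, so by the propagation rule they know it with margin $M_*$. Lemma 4 yields a transcript $\Pi$ of tier $j-2$ that determines its top state within $\delta/2$.

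Suppose the records are good, and translate the system back to $y$-coordinates. It is exact in tier $t$. Every higher gate is either exact or has $|O_u|\le e^{-\rho}$, and an exact gate multiplies errors by at most $dK$. So the error at the top is at most $e^{-\rho}(dK)^{H'}\le\delta/2$.

The message is $\Pi$ if the records are good, and $(\Pi,y_v)$ otherwise. It always determines $y_v$ within $\delta$. By equation 3.1, its leak is at most $1/16+1/8<1/4$. $\square$

**3.5 The Whole Cascade.** We return to a $K$-bounded network of order $d$. Here $B=16d^2K^2$, so $\Lambda\le C\log\log K$.

Let $\mathcal A(n,s,M)$ be the following statement about all such networks and all $a,t$, on trees with at least $t+s$ tiers:

> If a transcript of tier $t$ knows neurons $1,\dots,a$ with precision $p=(t+s)H+2(a+n)+M$, then it extends to a transcript of tier $t+s$ that knows neurons $1,\dots,a+n$ with precision $p$.

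The statement remains true when $s$ is increased, because we may first pass to a later tier. Let $S(n)$ be the least $s$ for which $\mathcal A(n,s,M_0(n))$ holds.

**Lemma 8.** *Assume $n$ is a power of two. Then $S(n)\le Cn\Lambda^2$.*

**Proof.** First let $n=1$. Replace the nodes of neurons $1,\dots,a$ at levels at least $tH$ by their public estimates, and recompute all other nodes. Let $y_v$ be the new value of neuron $a+1$. By the propagation rule,

$$|y_v-x_{a+1}(v)|\le\tfrac18B^{\pi(v,a+1)-p}.$$

For neurons up to $a+1$, every contextual connection that enters the subtree of a junction $w$ of tier at least $t$ now carries a public constant. So $y_w$ is private to $w$. Above level $tH$, the $y_v$ obey a recursion as in section 3.4, with public polynomials whose absolute coefficients sum to at most $K$.

Take $\delta=\frac12B^{-M_0(1)}$, so that $\log\log(K/\delta)\le C\Lambda$. Apply lemma 2 to the messages of lemma 7. A junction whose tree is not fresh simply sends $y_v$. After $s\le C\Lambda^2$ tiers, the states of neuron $a+1$ in tier $t+s$ are public with error at most $B^{-M_0(1)}$. The propagation rule extends these estimates upward. Hence $S(1)\le C\Lambda^2$.

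For larger blocks we use two implications. First, lemma 4 gives

$$\mathcal A\big(n,\;S(n)+\lceil C\Lambda\log^3M\rceil,\;M\big)\qquad\text{for all }M\ge M_0(n).\tag{3.5}$$

Second, $\mathcal A(n,s_1,M+s_2H+2n)$ and $\mathcal A(n,s_2,M)$ together imply $\mathcal A(2n,s_1+s_2,M)$. Indeed, when they are applied to the two halves of a block in turn, all three statements refer to the same precision $p$.

Taking $M=M_0(2n)$ and using equation 3.5 for both halves, we obtain

$$S(2n)\le2S(n)+C\Lambda\log^3\big(n\Lambda+S(n)\big).$$

Put $u_i=1+S(2^i)/(2^i\Lambda^2)$. Since $\log^3(2^i\Lambda^2u_i)\le C(i+1)^3\Lambda u_i$, it follows that

$$u_{i+1}\le u_i\big(1+C(i+1)^32^{-i}\big).$$

The product of these factors converges, and $u_0\le C$. So the $u_i$ are bounded. $\square$

**Proof of theorem 1(c).** Add unused neurons to make $N$ a power of two, which at most doubles it. Put $M=h+M_0(N)+2$. By lemma 8 and equation 3.5, $\mathcal A(N,s,M)$ holds for some

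$$s\le CN\Lambda^2+C\Lambda\log^3M.$$

The hypothesis on $N\ge1$ gives $N\Lambda^2\le Cch$, $\Lambda\le C\sqrt{ch}$, and $M\le Ch$. For sufficiently small $c$, therefore, $s\le h/(2H)$.

Apply $\mathcal A(N,s,M)$ to the constant transcript, with $a=t=0$. The resulting transcript $\Pi$ determines every state at the root within $B^{-2}$. Hence it determines the output within $KB^{-2}<0.1$. Whenever $|\mathrm{out}-f_h|\le0.9$, the sign of this public estimate equals $f_h$.

At least $h/(2H)$ tiers lie above tier $s$. By equation 3.1, $f_h$ is uniform given $\Pi$, except with probability $2^{-2^{h/(2H)}}$. When it is uniform, a public sign equals it with probability at most $1/2$. Taking $c\le1/(2H)$ completes the proof. $\square$

**3.6 Some Implications.** For fixed $K\ge K_0$ and fixed $\epsilon<1/2$, the least number of order-$d$ neurons that approximate $f_h$ within $1/4$, outside a set of probability $\epsilon$, is $\Theta(h)$. This holds with or without context. For $K\le2^{h^{O(1)}}$, the number is still $\Omega(h/\log^2h)$.

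The case $d=1$ concerns the neurons of order 2 that Hammer et al. (2005) use for trees. Their replacement of a product by a bounded feedforward network depends on that network lying inside the feedback loop. With bounded weights, no arrangement of $o(h)$ standard neurons along the cascade can in general take its place.

The bound $d$ was needed only for the polynomials $Q_v$ of section 3.4. So part (c) remains true if the $Q_i$ have any fixed total degree $d'$, provided that their degree in the pair $x_i(ch_1v),x_i(ch_2v)$ is at most $d$. Only $L$ changes, and $c$ then also depends on $d'$. Products of earlier neurons thus cannot make up for a missing degree in the self-connection.

Some dependence on $K$ is necessary for $d\ge2$. The two-neuron tree code of Hammer et al. (2005, section 3.2) has $O(2^h)$ digits, so it separates our trees by $2^{-O(2^h)}$. Running it in the nearly linear range of $\sigma$ takes weights of size $2^{O(2^h)}$, and a read-out with a Lipschitz constant of that size recovers $f_h$. Hence $(\log\log K)^2$ in part (c) cannot be replaced by $o(\log\log K)$.

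## 4 Discussion

The approximation theorems of Hammer et al. (2005) say that restricted recurrence causes no loss on trees of bounded height if enough neurons are available. Theorem 1 shows how many can be necessary for logistic networks with bounded weights. At every order there is a finite-state task that a fixed fully recursive network solves, and that even one neuron of the next order solves, while the cascade needs a number of neurons proportional to the height. Context does not reduce this number by more than a constant factor, and neither does tolerating any fixed error probability below one half.

Several questions remain open. For $d\ge2$, the correct power of $\log\log K$ lies between one and two. We prove no bound for unrestricted weights with a linear read-out, and we do not cover output neurons with a self-connection. The rescaling in lemma 7 uses properties of the logistic function, so other activation functions need a separate argument. Finally, lemma 3 depends on branching, and the proof does not carry over to sequences.

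## Appendix

**A.1 Proof of Lemma 1.** A zero of $T_\lambda$ is the cosine of a rational multiple of $\pi$, so twice this zero is an algebraic integer. Hence $T_\lambda$ has no rational zero in $(1/4,1/2)$, and $F$ takes only the values $\pm1$.

We use the following theorem of Hörmander (1973). Let $\chi$ be smooth with compact support in $\mathbb R^2$. Let $\Psi$ be real and smooth near that support, with $\partial_x\partial_y\Psi\ne0$ there. Then the operator with kernel $\chi e^{i\mu\Psi}$ has norm $O(|\mu|^{-1/2})$ on $L^2(\mathbb R)$ for $|\mu|\ge1$.

Take $\Psi=\arccos(x+y)$, with $\chi=1$ on $[1/8,1/4]^2$ and supported in $0<x+y<1$. On this square,

$$\operatorname{sgn}T_\lambda(x+y)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\cos\big((2j+1)\lambda\Psi(x,y)\big),$$

with bounded convergence almost everywhere. So the operator with this kernel, taken with the uniform probability measure on $[1/8,1/4]$, has norm at most $C\lambda^{-1/2}\sum_j(2j+1)^{-3/2}$.

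The kernel changes sign on at most $\lambda$ lines $x+y=\text{const}$. Each line crosses at most $2^{k+1}$ of the $4^k$ grid squares. Replacing the kernel on every square by its value at the midpoint therefore changes it by at most $2(2\lambda2^{-k})^{1/2}\le3\lambda^{-1/2}$ in Hilbert–Schmidt norm. The resulting operator has norm $\kappa$. $\square$

**A.2 Proof of Theorem 1(a) and (b).** For part (a), write $u=x-\frac12$, and give empty children the state $u=0$. As in Hammer et al. (2005), we use the nearly linear range of the activation function: $\sigma(4w)-\frac12=w+O(w^3)$.

Give each vertex a scale $e$. It is $1/2$ at leaves and threshold gates, $\varepsilon$ at Chebyshev gates and their children, and $\varepsilon^2$ at the remaining affine gates. We want $u/e$ to approximate the value of the formula. With $u_1,u_2$ and $e_1,e_2$ referring to the children, the neuron is

$$x(v)=\sigma\Big(4\Big(2^d\varepsilon^{-d}u_1^{d+1}+\sum_al_a(v)R_a(u_1,u_2)\Big)\Big).$$

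Here $a$ runs over the labels, and each $R_a$ has degree at most $d$. So the order is $d+1$. The polynomials $R_a$ are as follows.

- At a Chebyshev gate, $R_a=\varepsilon T_{d+1}(u_1/\varepsilon)-2^d\varepsilon^{-d}u_1^{d+1}$. Its leading terms cancel.
- At an affine gate, start from $e\,(\alpha u_1/e_1+\beta u_2/e_2+\gamma)$, omitting the second term if there is one child. If $e_1=1/2$, subtract the affine function of $u_1$ that agrees with $2^d\varepsilon^{-d}u_1^{d+1}$ at $u_1=\pm1/2$. Otherwise $e_1=\varepsilon^2$, and that monomial is $O(\varepsilon^{d+2})=o(e)$ at the intended states.
- At a threshold gate, $R_a=G(u_1/\varepsilon+\gamma)$. At a leaf labeled $\pm1$, $R_a=\pm G$.

Cut the formula at its leaves and threshold gates. There are finitely many kinds of pieces, each with finitely many possible inputs. If a piece receives exact states $\pm1/2$, then $u/e$ tends to the correct value at each of its affine and Chebyshev gates as $\varepsilon\to0$.

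No threshold in the formula has argument zero. So we can fix first $\varepsilon$ and then $\eta\le1/8$ with the following property: whenever the inputs of a piece are within $\eta$ of $\pm1/2$, the number $u_1/\varepsilon+\gamma$ at its final threshold has the correct sign and is bounded away from zero. Neither choice involves $G$. For large $G$, the states at that threshold and at the leaves are again within $\eta$ of the correct $\pm1/2$. By induction, the read-out $2u(\mathrm{root})$ has error at most $1/4$ at every height.

Part (b) is the usual sigmoidal encoding of a tree automaton (compare Carrasco & Forcada, 2001). A *configuration* of a vertex is its label together with the values of its children. Only a constant number $W$ of configurations occur. For each level $j$ and each configuration, take one standard neuron, intended to indicate that configuration at vertices of level $j$.

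Its net input is $G(\Sigma-n_{\rm ch}-\frac12)$, where $n_{\rm ch}$ is the number of children in the configuration. The sum $\Sigma$ consists of the indicator of the required label and, for each child, the neurons of level $j-1$ whose configurations give the required value. If the children's indicators have error at most $1/(8W)$, the net input has the correct sign and modulus at least $G/4$. For a large constant $G$, the new indicators again have error at most $1/(8W)$.

Ordered by level, these $W(h+1)$ neurons form a cascade with bounded total weights, and a linear read-out gives $f_h$ within $1/4$. Dropping the level index gives the fully recursive network. $\square$

**A.3 Proof of Lemma 5.** Call a number *special* if it is a possible endpoint of $I$ or $I'$, or an exception to one of the two load bounds. There are finitely many special numbers. Exclude all values $\theta$ that $Q$ takes at points with special coordinates.

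For one variable, $Q=\theta$ then has at most $d$ roots, none of them special. So $P(\theta\in Q(I))\le d\varepsilon$.

For two variables, also exclude the extrema of $Q$ on the possible boxes $I\times I'$. Given an endpoint $\alpha$ of $I$, the equation $Q(\alpha,\cdot)=\theta$ has at most $d$ roots, none of them special. The same holds with the variables exchanged. By independence, $Q=\theta$ has a solution on the boundary of the box with probability at most $4d\varepsilon$.

Suppose $\theta\in Q(I\times I')$ and there is no solution on the boundary. Then $Q-\theta$ has one sign on the boundary and takes the opposite sign inside. So the box contains a whole connected component of $\{Q\ne\theta\}$.

A real algebraic set in $\mathbb R^n$ defined by equations of degree at most $j$ has at most $j(2j-1)^{n-1}$ components (Milnor, 1964). Applied to $\{z(Q-\theta)=1\}\subset\mathbb R^3$, this bounds the number of components of $\{Q\ne\theta\}$ by $(d+1)(2d+1)^2$. The components are open, so each has a point whose first coordinate is not special. The box contains such a point with probability at most $\varepsilon$. Adding the two cases gives $\Gamma\varepsilon$. $\square$
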